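\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\qRCCD}{$q$-RCCD}

\begin{document}

\title{A short proof of convergence of the $q$-random coordinate constrained descent algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Ghaffari-Hadigheh, Sinjorgo and Sotirov for random coordinate descent on a non-convex problem with one linear equation and bounded variables. A single formula turns any feasible direction into feasible directions on all sets of $q$ coordinates. Averaging over these sets shows that the squared stationarity measure is summable in expectation. Almost sure convergence of the measure, stationarity of accumulation points and the convergence rate all follow from this estimate. The proof needs no additional assumptions, and it improves the known rate by the factor $2\binom{n-2}{q-2}-1$.
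\end{abstract}

\section{Introduction}
Many optimization problems are so large that even one gradient step is expensive. Coordinate descent (CD) methods deal with this by changing only a few variables at a time. For convex problems with separable constraints, the complexity of random CD methods was established by Nesterov~\cite{Nes12} and by Richt\'arik and Tak\'a\v{c}~\cite{RT}.

When a linear equation couples the variables, at least two of them generally have to move together. Deterministic rules for selecting them were studied by Tseng and Yun~\cite{TY}, Beck~\cite{Beck}, and Ramesh et al.~\cite{Ram}. Necoara, Nesterov and Glineur~\cite{NNG} analyzed random updates of any number of coordinates, for separable convex objectives and without bounds. Necoara and Patrascu~\cite{NP} allowed bounds in the convex case. They compare the random step with a piece of a full step, and obtain the pieces from Rockafellar's conformal decomposition into elementary vectors~\cite{Roc}. Iterative constructions of conformal decompositions are given in~\cite{TY} and by Reddi et al.~\cite[Lemma~7]{Red}.

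For non-convex objectives, Patrascu and Necoara~\cite{PN} combined this comparison with a stationarity measure and a supermartingale argument to analyze updates of two blocks. Ghaffari-Hadigheh, Sinjorgo and Sotirov~\cite{GSS} extended that analysis to their $q$-random coordinate constrained descent (\qRCCD{}) algorithm. Their main results \cite[Theorems~4.9--4.11]{GSS} state that the stationarity measure tends to zero almost surely, that accumulation points are stationary, and that the smallest expected squared measure up to iteration $m$ is of order $n/(qm)$. More recently, Yuan, Yuan and Sun~\cite{YYS} treated random working sets under more general coupling constraints. Their sublinear estimate concerns the length of the random step, rather than the measure of~\cite{GSS}.

In this paper we prove the three theorems of~\cite{GSS} from one elementary lemma. We keep from~\cite{NP,PN,GSS} the idea of comparing the random step with a piece of a full step, but we write that piece down in closed form, directly for $q$ coordinates. The resulting proof uses no elementary vectors, no iterative decomposition and no martingale theorem. Apart from calculus and monotone convergence, it relies only on the optimality conditions of linear and convex programming. It also yields a better constant for $2<q<n$.

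Sections~\ref{sec:alg} and~\ref{sec:measure} recall the algorithm and the stationarity measure, and Section~\ref{sec:conv} contains the proof. Section~\ref{sec:q}, which the proof does not need, discusses the role of $q$ and shows that the new constant is nearly optimal.

\section{The \texorpdfstring{\qRCCD{}}{q-RCCD} algorithm}\label{sec:alg}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable, and let $a,e,g\in\mathbb{R}^n$ and $b\in\mathbb{R}$. The problem of interest is
\begin{equation}\label{problem}
f^*:=\min_{x\in P}f(x),\qquad P:=\{x\in\mathbb{R}^n : a^\top x=b,\ e\le x\le g\},
\end{equation}
where $P\neq\emptyset$. The entries of $a$ may have any sign and may be zero. A point $x^*\in P$ is \emph{stationary} if there are $\lambda\in\mathbb{R}$ and $\gamma,\delta\in\mathbb{R}^n_+$ such that
\[
\nabla f(x^*)+\lambda a-\gamma+\delta=0,\qquad \gamma^\top(x^*-e)=\delta^\top(g-x^*)=0.
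\]
By linear programming duality, this says that $x^*$ minimizes $\langle\nabla f(x^*),\cdot\,\rangle$ over $P$, that is,
\begin{equation}\label{stationary}
\langle\nabla f(x^*),y-x^*\rangle\ge0\qquad\forall y\in P.
\end{equation}

Fix $2\le q\le n$, and let $\mathcal{J}$ be the family of $q$-element subsets of $[n]:=\{1,\dots,n\}$. For $s\in\mathbb{R}^n$, the vector $s_J\in\mathbb{R}^n$ agrees with $s$ on $J$ and is zero elsewhere. We write $\nabla_Jf:=(\nabla f)_J$, and $\|\cdot\|$ for the Euclidean norm. Throughout, we work under the assumption of~\cite{GSS}.

\begin{assump}\label{lip}
For every $J\in\mathcal{J}$ there is a constant $L_J>0$ such that
\[
\|\nabla_Jf(x+s_J)-\nabla_Jf(x)\|\le L_J\|s_J\|\qquad\forall x,s\in\mathbb{R}^n.
\]
\end{assump}

Any two indices lie in a common $J$. Hence every partial derivative of $f$ is uniformly Lipschitz in every variable, and $\nabla f$ is continuous.

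The feasible directions at $x\in P$, and those among them that are supported on $J$, form the sets
\[
S(x):=\{s : x+s\in P\},\qquad S_J(x):=\{t\in S(x) : t=t_J\}.
\]
The \qRCCD{} algorithm starts from $x^0\in P$, draws $J_0,J_1,\dots$ independently and uniformly from $\mathcal{J}$, and sets
\[
x^{m+1}:=x^m+d_{J_m}(x^m),\qquad\text{where}\quad
d_J(x):=\argmin_{t\in S_J(x)}\ \langle\nabla f(x),t\rangle+\frac{L_J}{2}\|t\|^2 .
\]
For $t=t_J$, Assumption~\ref{lip} gives the usual estimate
\[
f(x+t)-f(x)-\langle\nabla f(x),t\rangle=\int_0^1\langle\nabla_Jf(x+\tau t)-\nabla_Jf(x),t\rangle\,d\tau\le\frac{L_J}{2}\|t\|^2 .
\]
Applying it to $d_J(x)$ and using minimality, we get
\begin{equation}\label{compare}
f(x+d_J(x))-f(x)\le\langle\nabla f(x),t\rangle+\frac{L_J}{2}\|t\|^2\qquad\forall t\in S_J(x).
\end{equation}

\subsection{Notation}
The numbers
\[
z:=\binom{n}{q},\qquad\mu:=\binom{n-1}{q-1},\qquad\nu:=\binom{n-2}{q-2}
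\]
count, respectively, all sets in $\mathcal{J}$, those containing a given index, and those containing two given distinct indices. Thus $1\le\nu\le\mu$ and $\mu/z=q/n$. Following~\cite{GSS}, we put
\[
\Gamma_i:=\frac1\mu\sum_{J\ni i}L_J,\qquad D_\Gamma:=\mathrm{Diag}(\Gamma),\qquad\|s\|_\Gamma^2:=s^\top D_\Gamma s .
\]
Equivalently,
\begin{equation}\label{norm}
\sum_{J\in\mathcal{J}}L_J\|s_J\|^2=\mu\|s\|_\Gamma^2\qquad\forall s\in\mathbb{R}^n.
\end{equation}

\section{Stationarity measure}\label{sec:measure}
The measure of~\cite{GSS}, adapted there from~\cite{PN}, is the length of a scaled projected gradient step in all $n$ variables. For $x\in P$,
\[
M_q(x,\Gamma):=\|d(x)\|_\Gamma,\qquad\text{where}\quad
d(x):=\argmin_{s\in S(x)}\ \langle\nabla f(x),s\rangle+\frac\mu2\|s\|_\Gamma^2 .
\]
We need only the first order condition for this minimum over the convex set $S(x)$:
\begin{equation}\label{vi}
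\langle\nabla f(x)+\mu D_\Gamma d(x),\ y-x-d(x)\rangle\ge0\qquad\forall y\in P.
\end{equation}
For $y=x$ it reads
\begin{equation}\label{slope}
\langle\nabla f(x),d(x)\rangle\le-\mu\,M_q(x,\Gamma)^2 .
\end{equation}

\section{Convergence analysis}\label{sec:conv}
The restriction $s_J$ of a feasible direction $s$ respects the bounds, but it may violate the linear equation. We repair it by splitting it into the part that increases $a^\top x$ and the remainder, and weighting each part by the contribution of the other.

\begin{lem}\label{lem:main}
Let $x\in P$ and $s\in S(x)$. There are vectors $t^J\in S_J(x)$, $J\in\mathcal{J}$, such that each entry of $t^J$ lies between $0$ and the corresponding entry of $s_J$, and
\[
\sum_{J\in\mathcal{J}}t^J=\nu s .
\]
\end{lem}

\begin{proof}
Write $s=u+v$, where $u$ retains the entries of $s$ with $a_is_i>0$ and $v$ retains the others. Put $T:=a^\top u=-a^\top v\ge 0$. If $T=0$, then $a_is_i=0$ for all $i$, and $t^J:=(\nu/\mu)s_J$ has the required properties. Otherwise, let
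\begin{equation}\label{formula}
t^J:=\frac{(a^\top u_J)\,v_J-(a^\top v_J)\,u_J}{T}.
\end{equation}
Then $a^\top t^J=0$. Since $a_iu_i\ge0\ge a_iv_i$ for all $i$, the coefficients $a^\top u_J/T$ and $-a^\top v_J/T$ belong to $[0,1]$. So $t^J$ lies entrywise between $0$ and $s_J$. As $x$ and $x+s$ satisfy the bounds, so does $x+t^J$, and thus $t^J\in S_J(x)$.

Finally, a nonzero product $u_iv_j$ has $i\ne j$, so it survives the restriction to $J$ for exactly $\nu$ sets $J$. Therefore
\[
\sum_{J\in\mathcal{J}}t^J=\nu\,\frac{(a^\top u)\,v-(a^\top v)\,u}{T}=\nu(v+u)=\nu s.\qedhere
\]
\end{proof}

Since $\nu\ge1$, the three parts of the next theorem contain Theorems~4.9, 4.10 and~4.11 of~\cite{GSS}, in that order.

\begin{thm}\label{thm:main}
Under Assumption~\ref{lip}, the iterates of the \qRCCD{} algorithm satisfy
\begin{equation}\label{sum}
\sum_{k=0}^\infty E\big[M_q(x^k,\Gamma)^2\big]\le\frac{2n\,(f(x^0)-f^*)}{(2\nu-1)\,q}.
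\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] The sequence $\{f(x^m)\}$ converges, and $M_q(x^m,\Gamma)\to0$ almost surely.
\item[(ii)] Almost surely, every accumulation point of $\{x^m\}$ is stationary for~\eqref{problem}.
\item[(iii)] For every $m\ge0$,
\[
\min_{0\le k\le m}E\big[M_q(x^k,\Gamma)^2\big]\le\frac{1}{2\nu-1}\cdot\frac{2n\,(f(x^0)-f^*)}{q\,(m+1)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $x\in P$ and apply Lemma~\ref{lem:main} to $s=d(x)$. Insert $t=t^J$ in~\eqref{compare} and sum over $J$. By $\|t^J\|\le\|s_J\|$, \eqref{norm} and~\eqref{slope},
\[
\sum_{J\in\mathcal{J}}\big(f(x+d_J(x))-f(x)\big)
\le\nu\langle\nabla f(x),s\rangle+\frac\mu2\|s\|_\Gamma^2
\le-\frac{(2\nu-1)\mu}{2}\,M_q(x,\Gamma)^2 .
\]
Divide by $z$ and take $x=x^k$. As $J_k$ is uniform and independent of $x^k$, we obtain
\[
\frac{(2\nu-1)\,q}{2n}\,E\big[M_q(x^k,\Gamma)^2\big]\le E[f(x^k)]-E[f(x^{k+1})].
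\]
The right hand side telescopes and $f\ge f^*$ on $P$. This proves~\eqref{sum}, and hence~(iii).

By~\eqref{compare} with $t=0$, the sequence $\{f(x^m)\}$ is nonincreasing. It is bounded below, so it converges. By~\eqref{sum} and monotone convergence, the series $\sum_kM_q(x^k,\Gamma)^2$ has finite expectation. It is therefore finite almost surely, and then its terms tend to zero. This proves~(i).

Consider a realization with $d(x^m)\to0$, and a subsequence of $\{x^m\}$ that converges to some $x^*\in P$. Passing to the limit in~\eqref{vi} along this subsequence gives~\eqref{stationary}, which proves~(ii).
\end{proof}

\begin{rem}
For $q=2$, formula~\eqref{formula} is the classical proportional solution of a transportation problem: an index $i$ with $a_is_i>0$ ships the amount $|a_is_i|\,|a_js_j|/T$ to each index $j$ with $a_js_j<0$. For larger $q$, the vector $t^J$ adds up the moves of all pairs inside $J$. Lemma~\ref{lem:main} is thus an explicit conformal decomposition of $\nu s$. Counting pairs in $q$-sets also appears in \cite[Theorem~3.3]{NNG}, where there are no bounds and the step itself has a closed form.

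In \cite[Lemma~4.3]{GSS}, each pair is instead assigned to a single $q$-set. That assignment is justified by the inequality $\binom nq>\binom n2$, which requires $2<q<n-2$. Using each pair in all $\nu$ sets that contain it removes this step, covers every $q$, and accounts for the improved constant.
\end{rem}

\section{Dependence on the number of coordinates}\label{sec:q}
The step that defines $M_q$ is scaled by $1/\mu$, so the measure itself changes with $q$. To compare different values of $q$, we use the gradient mapping (see, e.g.,~\cite{Nes18})
\[
G_L(x):=L\big(x-\Pi_P(x-\nabla f(x)/L)\big),
\]
where $\Pi_P$ is the Euclidean projection onto $P$. Lemma~\ref{lem:main} applies to this measure as well.

\begin{prop}\label{prop:gm}
Let Assumption~\ref{lip} hold, and let $L\ge L_J$ for all $J\in\mathcal{J}$. Then
\begin{equation}\label{gm}
\sum_{k=0}^\infty E\big[\|G_L(x^k)\|^2\big]\le\frac{n(n-1)}{q(q-1)}\cdot2L\,(f(x^0)-f^*).
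\end{equation}
\end{prop}

\begin{proof}
Let $x\in P$ and $s:=-G_L(x)/L\in S(x)$. The optimality condition of the projection gives $\langle\nabla f(x),s\rangle\le-L\|s\|^2$, as in~\eqref{slope}. The vectors of Lemma~\ref{lem:main} satisfy $(t^J_i)^2\le t^J_is_i$, and so $\sum_J\|t^J\|^2\le\nu\|s\|^2$. By~\eqref{compare},
\[
\frac1z\sum_{J\in\mathcal{J}}\big(f(x+d_J(x))-f(x)\big)
\le\frac\nu z\Big(\langle\nabla f(x),s\rangle+\frac L2\|s\|^2\Big)
\le-\frac{\nu}{z}\cdot\frac{\|G_L(x)\|^2}{2L}.
\]
Put $x=x^k$, take expectations and sum over $k$. The claim follows from $z/\nu=\frac{n(n-1)}{q(q-1)}$.
\end{proof}

For $q=n$, inequality~\eqref{gm} is the classical bound for the projected gradient method. If one Lipschitz constant $L$ of $\nabla f$ is used for all $q$, then the measure is fixed and the bound decreases quadratically in $q$. The following example shows that neither~\eqref{sum} nor~\eqref{gm} can be improved by more than a factor of two.

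\begin{exmp}\label{ex}
Let $P$ be the standard simplex, $f(x)=-2\alpha x_2$ with $\alpha\ge1$, and $L_J=1$ for all $J$. Let $x^0=(1,0,\dots,0)^\top$ and $w=(-1,1,0,\dots,0)^\top$. For $0<\beta\le\alpha$, the vector $w$ minimizes $\langle\nabla f(x^0),s\rangle+\frac\beta2\|s\|^2$ over $S(x^0)$. Indeed, $x^0+w$ is the second vertex of $P$, and the gradient of this quadratic at $w$ is $(-\beta,\beta-2\alpha,0,\dots,0)^\top$, whose second entry is minimal.

It follows that $d_J(x^0)=w$ if $\{1,2\}\subseteq J$. For all other $J$ we have $d_J(x^0)=0$, because $S_J(x^0)=\{0\}$ if $1\notin J$, and $\nabla_Jf=0$ if $2\notin J$. So the expected number of indices $k\ge0$ with $x^k=x^0$ is $z/\nu$. Afterwards the algorithm stays at the unique minimizer $x^0+w$, where both measures vanish. Also, $f(x^0)-f^*=2\alpha$.

For $\alpha=\mu$ we have $M_q(x^0,\Gamma)^2=2$. The left hand side of~\eqref{sum} is then $2z/\nu$, which is $1-\frac1{2\nu}$ times the right hand side. For $\alpha=L=1$ we have $\|G_L(x^0)\|^2=2$. The left hand side of~\eqref{gm} is then $2z/\nu$, which is half of the right hand side.
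\end{exmp}

\section{Conclusions}
The convergence results of~\cite{GSS} follow from testing each subproblem with the vector~\eqref{formula} and summing, first over the index sets and then over the iterations, see Theorem~\ref{thm:main}. The same vector gives a bound on the gradient mapping that decreases quadratically in $q$, see Proposition~\ref{prop:gm}. By Example~\ref{ex}, both summed estimates are optimal up to a factor of two for all $n$ and $q$.

\end{document}
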